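# The cost of learning payoffs in skill-based queues under heavy traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider skill-based queues with known arrival and service rates, in which each customer–server match yields a random payoff with unknown mean. We measure regret over a horizon $T$ against the optimal dynamic policy that knows the means, and we allow the underlying linear program to be degenerate. We prove that logarithmic regret is then impossible in general. In a system with two customer types and three servers, two of which have nominal load $1-\gamma$, every policy has average regret of order at least $\min\{T^{1/4},\gamma^{-1/2}\}$ over a fixed box of payoff vectors. This holds although the solution of the linear program is known in advance. We give an algorithm that attains this rate in every skill-based system, up to an additive $\ln T$. Its regret is $O(\ln T)$ for generic payoffs if at most one pool of servers is exactly balanced with its demand. Its Bayesian regret is $O(T^{1/4}\ln^{3/2}T)$ for every system and every prior with bounded density.

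## 1 Introduction

Service systems are often staffed so that each team has about as much capacity as its own customers require. Cross-trained servers and overflow capacity then absorb the fluctuations. When the quality of a customer–server match has to be learned from experience, one wants to know how much is lost compared to an operator who knows these qualities from the start.

Van Kempen, Sanders, Sloothaak and Wolf [1] approach this question through a static linear program (LP). They reserve slack at every server, assume that the LP is nondegenerate, and treat its basic feasible solutions as the arms of a bandit. Their regret relative to the LP is $O(\ln^{2\beta}T)$ for any $\beta>1$. This suggests that learning in a queue costs about as much as learning in a finite-armed bandit.

We remove the slack and the nondegeneracy assumption, and compare with the optimal dynamic policy. Let $\gamma\ge0$ be the distance of the LP solution to degeneracy. Randomness alone costs the optimal policy up to $\min\{\sqrt T,1/\gamma\}$ relative to the LP. We show that the additional cost of learning has the order of the square root of this quantity,
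$$\min\{T^{1/4},\gamma^{-1/2}\}. \tag{1}$$
More precisely, on average over the payoffs and up to an additive $\ln T$, (1) is an upper bound for all systems and a lower bound for an explicit one.

*Why a single unknown payoff can be expensive.* A critically loaded server has about $\sqrt T$ idle moments. At each of them it may help another type of customer. Whether it should do so depends on a queue length threshold, and this threshold depends on the payoff of an overflow line that becomes useful only later. Sampling the overflow line early costs a constant per sample. With $n$ samples, the misplaced threshold costs about $\sqrt T/n$. The sum is smallest at $n=T^{1/4}$.

*Why the cost is never larger on average.* The optimal value is a convex function of the payoff vector, and it is locally within $O(\sqrt T)$ of a linear function. This limits its total curvature, which governs the loss from planning with estimated payoffs. The argument needs no description of the optimal policy.

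### 1.1 Main contributions

**Regret lower bound.** Theorem 1 proves the lower bound (1) for all policies, without a consistency assumption. The payoffs range over a box that does not depend on $T$. On this box the optimal LP basis is constant and all reduced costs are bounded away from zero. The polynomial regret is therefore not caused by nearly tied arms.

**Adaptive routing algorithm.** Algorithm 1 samples every line until the optimal value function is nearly linear on the scale of the estimation error. It then plans with its estimate. It needs no knowledge of the gaps or of the degeneracy.

**Regret upper bound.** Theorem 2 shows that Algorithm 1 attains (1) in every system. It also locates the transition: with at most one balanced pool of servers the regret is $O(\ln T)$, whereas Theorem 1 needs only two such pools.

### 1.2 Related literature

Routing with unknown payoffs has mainly been analyzed against a static LP. Besides [1], Fu and Modiano [2] obtain polylogarithmic regret for a known horizon, Hsu et al. [3] study utility-guided assignment, and Kim and Vojnović [4] obtain a gap-free bound $\tilde O(\sqrt T)$. In a balanced system the LP can exceed the optimal value by order $\sqrt T$; see (C.4). That benchmark therefore cannot detect (1). Learning service rates in order to keep queues short is a different problem, studied for example in [5, 6].

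Vera, Banerjee and Gurvich [7] obtain $O(\ln T)$ regret for an online knapsack problem with unknown rewards, without a nondegeneracy condition on the budget. Theorem 1 shows that this conclusion fails for skill-based queues.

For known parameters, a single balanced pool is the analogue of complete resource pooling [8]. Our treatment of that case uses thresholds in the spirit of Bell and Williams [9]. Pesic and Williams [10] study control with several pools. The parameter $\gamma$ and the $O(1/\gamma)$ gap in Lemma 2 are counterparts of the general position gap and the constant regret of Kerimov, Ashlagi and Gurvich [11].

Balancing a linear sampling cost against a quadratic planning loss is familiar from linear bandits with smooth action sets [12]. Information inequalities give the corresponding lower bounds in dynamic pricing [13]. In those models the curvature is an assumption. Here the payoff is linear and the set of lines is finite, so the curvature has to be derived from the queueing dynamics. We also use the achievable region viewpoint [14].

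### 1.3 Outline

Section 2 describes the model. Section 3 presents the lower bound, and Section 4 presents the algorithm and its regret. The proofs are in Appendices A–C.

## 2 Model description

### 2.1 Arrival and service process

There are $I$ customer types, $J$ servers, and a set $\mathcal L$ of $L$ compatible lines $(ij)$. Type-$i$ customers arrive according to a Poisson process $A_i$ with rate $\lambda_i>0$. Service at server $j$ is nonpreemptive and exponential with rate $\mu_j>0$. We realize it by a Poisson process $S_j$ with rate $\mu_j$: a customer in service leaves at the next *ring* of $S_j$. The processes $A_i$ and $S_j$ are independent, and we call them the *inputs*. The system starts empty.

Each completion on line $(ij)$ yields and reveals an independent Bernoulli payoff with mean $\theta_{ij}$. The vector $\theta\in[0,1]^L$ is unknown. The graph, the rates and the horizon $T\ge2$ are known.

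The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the graph and on positive upper and lower bounds for the rates.

### 2.2 Routing policies

A policy is a nonanticipating, possibly randomized rule for assigning waiting customers to compatible idle servers. Idling is allowed. A policy can simulate the rings of an idle server, so we let it observe all rings. Let $D_{ij}(t)$ count the completions on $(ij)$ up to time $t$.

Let $\mathcal Z$ be the closed convex hull of the vectors $\mathbb E D(T)$ of policies that ignore payoffs, and set
$$V(\theta)=\max_{z\in\mathcal Z}\theta\cdot z,\qquad \theta\in\mathbb R^L .$$
For known $\theta\in[0,1]^L$, any policy can be imitated by one that simulates its own payoffs. Thus $V(\theta)$ is the optimal expected payoff when $\theta$ is known.

We construct policies from *requests*. At each ring, a server releases its customer, if it has one, and may request one type. If a customer of that type is waiting, service starts. Otherwise the request *fails* and the server idles until its next ring. Let $P_i(t)$ count the requests for type $i$. By the one-dimensional reflection formula, the number that fail up to time $T$ is
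$$\max_{t\le T}\{P_i(t)-A_i(t)\}. \tag{2}$$
At most $J$ successful requests are unfinished at time $T$.

### 2.3 Optimal transport LP

The static problem is to maximize $\theta\cdot x$ over
$$\mathcal P=\Big\{x\in\mathbb R_{\ge0}^L:\ \sum_j x_{ij}\le\lambda_i\ \ \forall i,\quad \sum_i x_{ij}\le\mu_j\ \ \forall j\Big\}.$$
Clearly $\mathcal Z\subseteq T\mathcal P$.

Call $\sigma\in\{-1,0,1\}^L$ *alternating* if its support is a nonempty simple path or cycle along which its signs alternate. Define
$$\Delta(\theta)=\min_{\sigma\text{ alternating}}|\theta\cdot\sigma| .$$
This gap is positive outside finitely many hyperplanes. We call the connected components of $\{\Delta>0\}$ *cells*.

**Lemma 1.** *If $\Delta(\theta)>0$, then for any positive rates the LP has a unique optimal solution $x^*$, which is the same throughout the cell of $\theta$. Moreover,*
$$\theta\cdot(x^*-x)\ge \frac{\Delta(\theta)}{L}\|x^*-x\|_1\qquad\text{for all }x\in\mathcal P.$$

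List the coordinates of $x^*$ together with its $I+J$ slack variables. Let $\gamma$ be the $(I+J)$-th largest entry of this list. Then $x^*$ is nondegenerate exactly when $\gamma>0$.

A *balanced pool* is a connected component of the graph $\{(ij):x^*_{ij}>0\}$ in which no type and no server has slack. Its total arrival rate equals its total service rate. Since $x^*$ is a vertex, every component is a tree with at most one positive slack. With $k$ balanced pools, exactly $I+J-k$ variables are therefore positive.

### 2.4 Regret formulation

The regret of a policy $\pi$ is
$$R_\pi(\theta)=V(\theta)-\theta\cdot\mathbb E^\theta_\pi D(T)\ \ge 0 .$$
Static random routing attains the benchmark of [1] up to an additive constant. Our benchmark is thus at least as demanding as theirs, up to that constant. The next lemma compares it with the LP without slack. Put
$$\Gamma=\min\{\sqrt T,1/\gamma\},\qquad 1/0=\infty .$$

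**Lemma 2.** *There is a $z\in\mathcal Z$ with $\|z-Tx^*\|_1\le C\Gamma$.*

## 3 Regret lower bound

Consider two types with $\lambda_1=\lambda_2=1-\gamma$, where $0\le\gamma\le1/100$, and three servers with rate 1. The lines and mean payoffs are as follows, with $0<b<c<\min\{a,d\}$.

| | server 1 | server 2 | server 3 |
|---|---|---|---|
| type 1 | $a$ | $c$ | $b$ |
| type 2 | no line | $d$ | no line |

The LP sends type 1 to server 1 and type 2 to server 2. The parameter $\gamma$ agrees with that of Section 2.3, and for $\gamma=0$ there are two balanced pools.

### 3.1 Regret decomposition

Let $W_k=A_k-S_k$ for $k=1,2$, and let $H(t)=\max_{s\le t}(-W_2(s))$. We call the jumps of $H$ *spare rings*. They are the rings at which server 2 would find no type-2 customer if it always requested type 2.

For nondecreasing $y$ with $y(0)=0$, define
$$\Lambda_t[y]=\max_{s\le t}\{y(s)-W_1(s)\},\qquad Q_t[y]=W_1(t)-y(t)+\Lambda_t[y]. \tag{3}$$
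If server 1 always requests type 1 and $y$ counts all other requests for type 1, these are the number of failed requests and the queue length. Both are convex in $y$. Increasing the increments of $y$ can only decrease $Q_t[y]$.

Let $\mathcal Y$ consist of the processes that start at 0, jump by amounts in $[0,1]$ at spare rings, and are constant otherwise. Their value at time $t$ may depend on the inputs up to $t$ and on auxiliary random variables independent of the inputs. Set
$$F(y)=\mathbb E\big[(c-b)\,y(T)-(a-b)\Lambda_T[y]\big],\qquad F^*=\sup_{y\in\mathcal Y}F(y).$$
To a policy we associate the process
$$Y(t)=\min_{s\le t}\{D_{12}(s)+H(t)-H(s)\}.$$

**Lemma 3.** *For every policy $\pi$, the process $Y$ is integer-valued, belongs to $\mathcal Y$, and satisfies*
$$\underbrace{F^*-F(Y)}_{\mathrm I}+\underbrace{(a-b)\,\mathbb E\big[\Lambda_T[Y+D_{13}]-\Lambda_T[Y]\big]}_{\mathrm{II}}\le R_\pi(\theta)+C. \tag{4}$$

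Both terms are nonnegative. Term I is the loss from using spare rings incorrectly. Term II is the loss from sending customers to server 3 whom server 1 could have served later.

### 3.2 Regret lower bound

**Theorem 1.** *There are absolute constants $\varepsilon\in(0,1/16]$ and $C$ with the following property. Let*
$$\mathcal B^*=\Big\{a,d\in[\tfrac34,1],\ \ c\in[\tfrac12,\tfrac12+\varepsilon],\ \ b\in[\tfrac18,\tfrac12-\varepsilon]\Big\}.$$
*For all $\gamma\in[0,1/100]$, all $T\ge2$ and every policy $\pi$,*
$$\int_{\mathcal B^*}R_\pi(\theta)\,d\theta\ \ge\ \frac1C\min\{T^{1/4},\gamma^{-1/2}\}-C .$$
*This holds even if the policy is told $a$, $c$ and $d$.*

Note that $\Delta\ge\varepsilon$ on $\mathcal B^*$. By Lemma 1, the policy knows the solution of the LP in advance, for every possible vector of rates.

The proof in Appendix A treats the queue length at a fixed time as a statistic for $b$. Term II bounds the number of samples on which this statistic is based. Term I bounds its variance given the inputs, because averaging $Y$ over the payoff noise gives a better element of $\mathcal Y$. Its mean must nevertheless change substantially with $b$. The Cramér–Rao inequality shows that these three facts force a large regret.

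## 4 Adaptive queue routing policy

### 4.1 Description of the algorithm

We return to a general system. The function $V$ is known to the learner. We measure its deviation from linearity by
$$\omega(\theta,r)=\max_{\|u\|_1\le r}\{V(\theta+u)+V(\theta-u)-2V(\theta)\},\qquad \Psi(\theta,s)=\sup_{r\ge0}e^{-sr^2}\omega(\theta,r).$$
Let $\alpha=1/(4L^2)$. To *sample* line $(ij)$, wait for the next type-$i$ arrival, assign it to server $j$, and wait for its payoff.

**Algorithm 1.** For $n=1,2,4,\dots$:

1. Sample the lines one at a time until each has $n$ samples. Let $\hat\theta_n$ be the vector of sample means.
2. If $\Psi(\hat\theta_n,2\alpha n)\le n$, stop sampling. Run a horizon-$T$ policy that ignores payoffs and has value at least $V(\hat\theta_n)-1$ under $\hat\theta_n$.
3. Otherwise, if $n\ge\sqrt T$, stop sampling and run the optimistic rule below.

The policy selected in step 2 or 3 is started afresh on the customers who arrive after sampling stops. It is cut off at time $T$.

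The *optimistic rule* is an upper confidence bound rule as in [15], based on fresh observations. A line with $k\ge1$ observed payoffs has index $\min\{1,\text{mean}+\sqrt{\ln(kT)/k}\}$, and an unobserved line has index 1. Let $x(t)\in\mathcal P$ solve the LP whose objective consists of the indices just before $t$. At a ring at time $t$, server $j$ requests type $i$ with probability $x_{ij}(t)/\mu_j$.

### 4.2 Regret upper bound

**Theorem 2.** *Let $R$ be the regret of Algorithm 1. Let $\mathcal B\subseteq[0,1]^L$ be a compact convex set on which $\Delta\ge\delta>0$, and let $x^*$ and $\gamma$ be those of its cell. With constants $C_\delta$ that may also depend on $\delta$:*

*(a)* $\displaystyle\int_{\mathcal B}R(\theta)\,d\theta\le C_\delta\big(\ln T+\min\{T^{1/4},\gamma^{-1/2}\}\big)$.

*(b)* $\displaystyle\sup_{\theta\in\mathcal B}R(\theta)\le C_\delta\big(\ln T+\min\{T^{1/3},\gamma^{-2/3}\}\big)$.

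*(c) If $x^*$ has at most one balanced pool, then $\sup_{\mathcal B}R\le C'\ln T$. Here $C'$ depends on $\delta$, the graph and the exact rates.*

*Moreover, without any gap or nondegeneracy assumption:*

*(d)* $\displaystyle\int_{[0,1]^L}R(\theta)\,d\theta\le C\,T^{1/4}\ln^{3/2}T$.

Part (a) with $\mathcal B=\mathcal B^*$ matches Theorem 1 up to the additive $\ln T$. In particular, for $0\le\gamma\le T^{-1/2}$, the optimal Bayesian regret in the system of Section 3 under the uniform prior on $\mathcal B^*$ is $\Theta(T^{1/4})$.

### 4.3 Proof outline

The proof in Appendix B combines three steps.

*Step 1. Reducing regret to curvature.* Define
$$n^*(\theta)=\inf_{m\ge1}\{m+\Psi(\theta,\alpha m)\}.$$
This is the best balance between sampling cost and planning loss at $\theta$. The stopping test finds it up to a constant factor.

**Lemma 4.** *For every $\theta\in[0,1]^L$,*
$$R(\theta)\le C\min\{n^*,\sqrt T\}+C\sqrt{T\ln T}\,\min\{1,(n^*/\sqrt T)^4\}.$$

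*Step 2. Bounding the curvature.* Lemmas 1 and 2 confine the subgradients of $V$ to a small set.

**Lemma 5.** *Let $\mathcal B$ be as in Theorem 2 and let $r\le\delta/2$. Then*
$$\sup_{\theta\in\mathcal B}\omega(\theta,r)\le \frac{C\Gamma r}{\delta},\qquad \int_{\mathcal B}\omega(\theta,r)\,d\theta\le \frac{C\Gamma r^2}{\delta}.$$

*Step 3. Treating a single pool.* With one balanced pool, the gap to the LP can still have order $\sqrt T$. It is, however, almost linear in $\theta$.

**Lemma 6.** *Under the assumptions of Theorem 2(c), $\omega(\theta,\delta/2)\le C'\ln T$ for all $\theta\in\mathcal B$.*

### 4.4 Discussion

The matching bounds concern regret averaged over payoffs. For the worst payoff vector in a fixed box, Theorems 1 and 2(b) place the exponent between $1/4$ and $1/3$. We leave this gap open.

Algorithm 1 evaluates $V$ and solves a control problem with known payoffs. It determines the statistical cost of learning, and we make no claim about its running time. Unlike the algorithm of [1], it uses the horizon, reserves no slack, and may leave customers unserved. Holding costs and unknown rates are outside our model.

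## Appendix A. Proof of Theorem 1

Fix $a,c,d$ and a policy, and write $\bar R(b)$ for the right side of (4). Until $\varepsilon$ is chosen in Step 5, all constants are independent of $\varepsilon\le1/16$.

Let
$$\tau=\min\{T,\gamma^{-2}\},\qquad h=\lfloor\sqrt\tau\rfloor,\qquad t_k=T-\tau+k\tau/4\quad(k=0,1,2,3).$$
Since regret is nonnegative, we may assume that $\tau$ exceeds a large absolute constant.

**Random walk estimates.** The walks $W_1$ and $W_2$ are independent, have drift $-\gamma$, and have variance rate at most 2. Since $\gamma\tau\le\sqrt\tau$, Doob's inequality gives, for any stopping time $\sigma\in[t_0,T]$,
$$\mathbb E\Big[\max_{\sigma\le t\le T}|W_k(t)-W_k(\sigma)|\ \Big|\ \text{history up to }\sigma\Big]\le5h. \tag{A.1}$$

We also use a consequence of Donsker's theorem. Scale time by $\tau$ and space by $h$. The scaled drift is bounded, so the increments of $W_k$ stay in any fixed tube around a piecewise linear path from 0 with probability at least $1/C$.

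Let $G$ be the event, determined by the inputs up to $t_3$, that
$$\min_{t_1\le t\le t_3}Q_t[H]\ge81h,\quad Q_{t_3}[0]\le100h,\quad H(t_2)-H(t_1)\ge h,\quad W_2(t_3)+H(t_3)\ge h .$$
We claim that $\mathbb P(G)\ge p$ for an absolute constant $p>0$.

The processes $Q[0]$ and $W_2+H$ are independent M/M/1 queues started empty. If $\tau=T$, both vanish at $t_0$. Otherwise each is dominated by its stationary law, and exceeds $h$ at $t_0$ with probability at most $(1-\gamma)^{h+1}\le e^{-1}$.

Suppose that both are at most $h$ at $t_0$. Require $W_1-W_1(t_0)$ to stay within $h$ of the piecewise linear path with values $0,95h,95h,95h$ at $t_0,\dots,t_3$. Require $W_2-W_2(t_0)$ to stay within $h$ of the path with values $0,0,-4h,0$. Then
$$H(t_3)-H(t_0)\le5h,\qquad H(t_2)-H(t_1)\ge2h,\qquad W_2(t_3)+H(t_3)\ge2h.$$
Also $Q_t[H]\ge89h$ on $[t_1,t_3]$ and $Q_{t_3}[0]\le97h$. This proves the claim.

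Next define
$$M=\max_{t_3\le t\le T}\{W_1(t_3)-W_1(t)\},\qquad G'=\Big\{\max_{t_3\le t\le T}\{W_2(t_3)-W_2(t)\}\le h\Big\}.$$
These are independent of each other and of the history up to $t_3$, and $\mathbb P(G')\ge1/C$. On $G\cap G'$ there is no spare ring after $t_3$. Furthermore,
$$\mathbb P(M\ge100h)\ge\frac1C,\qquad \mathbb P(M=m)\ge\frac1{Ch}\quad(m=0,1,\dots,100h). \tag{A.2}$$
The first bound is a tube estimate. For the second, stop when $W_1$ has fallen by $m$, which happens by time $T$ with probability at least $1/C$. By the gambler's ruin formula, it then rises by $h$ before falling by 1 with probability at least $(1-\gamma)^h/(h+1)\ge1/(Ch)$. With probability at least $1/C$, it subsequently does not fall by $h$ within time $\tau/4$. Together these events imply $M=m$.

Finally, (3) gives, for nondecreasing $y$,
$$\Lambda_{t_3}[y]=y(t_3)-W_1(t_3)+Q_{t_3}[y],\qquad \max_{t_3\le s\le T}\{y(s)-W_1(s)\}\ge y(t_3)-W_1(t_3)+M. \tag{A.3}$$
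The second relation is an equality if $y$ is constant on $[t_3,T]$.

Put
$$X=Q_{t_3}[Y],\qquad X^0=Q_{t_3}[0],\qquad N=D_{13}(t_3),\qquad f(b)=\mathbb E^b[(X^0-X)1_G].$$
Note that $0\le X^0-X\le Y(t_3)$. Let $\mathcal C$ be the $\sigma$-field generated by all inputs.

**Step 1. Samples are costly.** On $G\cap\{M\ge100h\}$ we have $M\ge X$. By (A.3), the maximum defining $\Lambda_T[Y]$ is then attained in $[t_3,T]$. Hence $\Lambda_T[Y+D_{13}]-\Lambda_T[Y]\ge N$ on this event. Term II of (4), independence and (A.2) yield
$$\mathbb E[N1_G]\le C\bar R(b). \tag{A.4}$$

**Step 2. Variability is costly.** Let $\bar Y=\mathbb E[Y\mid\mathcal C]$ and $\bar X=\mathbb E[X\mid\mathcal C]$. These are obtained by integrating out the payoffs and the randomization of the policy. Thus $\bar Y(t)$ depends only on the inputs up to $t$, and $\bar Y\in\mathcal Y$. Term I gives
$$(a-b)\,\mathbb E\big[\mathbb E[\Lambda_T[Y]\mid\mathcal C]-\Lambda_T[\bar Y]\big]=F(\bar Y)-F(Y)\le\bar R(b).$$
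By convexity, the difference inside the expectation is nonnegative and $Q_{t_3}[\bar Y]\le\bar X$. On $G\cap G'$, (A.3) therefore shows that this difference is at least $\varphi(M)$, where
$$\varphi(m)=\mathbb E[(X-m)^+\mid\mathcal C]-(\bar X-m)^+\ge0 .$$
The function $\varphi$ depends only on the inputs up to $t_3$. On $G$ it vanishes for $m\ge100h$.

For $x\ge0$, the sum $\sum_{m\ge0}(x-m)^+$ equals $x(x+1)/2$ if $x$ is an integer. In general it exceeds this by at most $1/8$. Since $X$ is an integer,
$$\sum_{m\ge0}\varphi(m)\ge\tfrac12\operatorname{Var}(X\mid\mathcal C)-\tfrac18 .$$
Averaging over $M$ and $G'$ by (A.2), and taking $\bar R\ge1$ without loss of generality, we obtain
$$\mathbb E[\operatorname{Var}(X\mid\mathcal C)1_G]\le Ch\bar R(b). \tag{A.5}$$

**Step 3. For small $b$, spare rings must be used.** Let $b\in[1/8,1/4]$. Call a spare ring $t\in(t_1,t_2]$ *missed* if $Y$ does not jump at $t$ and $Q_t[Y]\ge81h$. Let $Y'$ count the first $h$ missed rings. Then $Y+Y'\in\mathcal Y$.

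If $s$ attains the maximum defining $\Lambda_T[Y+Y']$, then
$$\Lambda_T[Y+Y']-\Lambda_T[Y]\le Y'(s)-Q_s[Y].$$
The right side is positive only if $Q_s[Y]<h$. It is thus at most the number of counted rings after which $Q[Y]$ falls below $h$.

After a counted ring $\sigma$, the decrease of $Q[Y]$ is at most $\sum_{k=1}^2\max_{\sigma\le t\le T}|W_k(t)-W_k(\sigma)|$. By (A.1) and Markov's inequality, this exceeds $80h$ with conditional probability at most $1/8$. Since $c-b\ge1/4$,
$$\bar R(b)\ge F(Y+Y')-F(Y)\ge\tfrac18\mathbb E Y'(T).$$

On $G$ we have $Q_t[0]\ge Q_t[Y]\ge Q_t[H]\ge81h$ throughout $[t_1,t_3]$. No reflection occurs in this interval, so $X^0-X\ge Y(t_2)-Y(t_1)\ge h-Y'(T)$. Therefore
$$f(b)\ge ph-8\bar R(b). \tag{A.6}$$

**Step 4. For large $b$, spare rings must be left unused.** Let $b\in[\frac12-2\varepsilon,\frac12-\varepsilon]$, so that $0<c-b\le3\varepsilon$. Put $\Lambda'=\Lambda_T[Y]-\Lambda_T[0]\ge0$. By (3), $Y(T)\le\Lambda'+Q_T[0]$. Moreover $\mathbb E Q_T[0]\le Ch$, by (A.1) if $\tau=T$ and by stationary domination otherwise. Hence
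$$\bar R(b)\ge F(0)-F(Y)\ge(a-c)\mathbb E\Lambda'-C\varepsilon h.$$
On $G\cap\{M\ge100h\}$, (A.3) gives $\Lambda'\ge Y(t_3)\ge X^0-X$. Since $a-c\ge3/16$, independence and (A.2) give
$$f(b)\le C\bar R(b)+C\varepsilon h. \tag{A.7}$$

**Step 5. The information inequality.** Condition on $\mathcal C$, and let $\zeta_1,\zeta_2,\dots$ be the successive payoffs of line $(13)$. Only the first $S_3(t_3)$ of them can affect $X$, so $\bar X$ is a polynomial in $b$.

Both $1\{N\ge k\}$ and $X1\{N<k\}$ are independent of $(\zeta_l)_{l\ge k}$. Differentiating the Bernoulli likelihood and applying Wald's identities therefore gives
$$\frac{\partial\bar X}{\partial b}=\frac{\mathbb E\big[(X-\bar X)\sum_{k\le N}(\zeta_k-b)\mid\mathcal C\big]}{b(1-b)},\qquad \Big(\frac{\partial\bar X}{\partial b}\Big)^2\le\frac{\operatorname{Var}(X\mid\mathcal C)\,\mathbb E[N\mid\mathcal C]}{b(1-b)}.$$
Let $\mathcal R=\int_{1/8}^{1/2-\varepsilon}\bar R(b)\,db$. By the Cauchy–Schwarz inequality, (A.4) and (A.5),
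$$|f(b')-f(b'')|\le C\sqrt h\,\mathcal R\qquad\text{for all }b',b''\in[\tfrac18,\tfrac12-\varepsilon].$$
For $b'$ as in Step 3 and $b''$ as in Step 4, it follows that
$$(p-C\varepsilon)h\le C\bar R(b')+C\bar R(b'')+C\sqrt h\,\mathcal R .$$
Fix $\varepsilon$ with $C\varepsilon\le p/2$, and average over $b'$ and $b''$ in their intervals. This gives $\mathcal R\ge\sqrt h/C$, and hence $\mathcal R\ge\tau^{1/4}/C$. Integrating over $a$, $c$ and $d$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

Since $\mathcal Z\subseteq T\mathcal P$, we always have $\omega(\theta,r)\le CTr$. Let $m\ge m_\delta:=8\ln T/(\alpha\delta^2)$, and note that $m_\delta\ge1$. Then $e^{-\alpha mr^2}\omega(\theta,r)\le C$ for $r\ge\delta/2$. As $\omega$ is nondecreasing in $r$,
$$\Psi(\theta,\alpha m)\le C+\sum_{k\ge1}e^{-\alpha(k-1)^2}\,\omega\big(\theta,\min\{k/\sqrt m,\delta/2\}\big). \tag{B.1}$$
Lemma 5 now gives
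$$\sup_{\mathcal B}\Psi(\cdot,\alpha m)\le C+\frac{C\Gamma}{\delta\sqrt m},\qquad \int_{\mathcal B}\Psi(\theta,\alpha m)\,d\theta\le C+\frac{C\Gamma}{\delta m}. \tag{B.2}$$

**Parts (a)–(c).** Taking $m=m_\delta+\Gamma^{2/3}$ shows that $n^*\le C_\delta(\ln T+\Gamma^{2/3})\le C_\delta T^{1/3}$ on $\mathcal B$. The second term of Lemma 4 is then at most $C_\delta$. Hence $R\le C_\delta n^*$ on $\mathcal B$, which proves (b).

For (a), use the second bound in (B.2) with $m=m_\delta+\sqrt\Gamma$. For (c), use (B.1) and Lemma 6 with $m=m_\delta$.

**Part (d).** Lemma 4 implies $R\le C\sqrt{\ln T}\min\{n^*,\sqrt T\}$ everywhere. Within the unit cube, the set $\{\Delta<2\delta\}$ has volume at most $C\delta$. The set $\{\Delta\ge\delta\}$ is a union of at most $C$ compact convex sets. Apply (B.2) to each of them, with $\Gamma\le\sqrt T$ and $m=m_\delta+T^{1/4}/\delta$. This gives
$$\int_{\{\delta\le\Delta<2\delta\}}n^*(\theta)\,d\theta\le C\Big(\delta m+1+\frac{\sqrt T}{\delta m}\Big)\le C\Big(T^{1/4}+\frac{\ln T}{\delta}\Big).$$
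The sum over dyadic $\delta\in[T^{-1/4},1]$ is at most $CT^{1/4}\ln T$. The rest of the cube has volume at most $CT^{-1/4}$, so it adds at most $CT^{1/4}$ to $\int\min\{n^*,\sqrt T\}$. ∎

## Appendix C. Remaining proofs

### C.1 A martingale estimate

**Lemma C.1.** *Let $\xi$ be a compensated jump process with jumps $\pm1$ and total jump intensity at most $C$. For $0<\eta\le C$, put*
$$K_s^\eta=\sup_{s\le t\le T}\{|\xi(t)-\xi(s)|-\eta(t-s)\},\qquad K_*^\eta=\sup_{s\le T}\{|\xi(T)-\xi(s)|-\eta(T-s)\}.$$
*Then $\mathbb E K_0^\eta+\mathbb E K_*^\eta\le C/\eta$ and $\mathbb P(\sup_{s\le T}K_s^\eta>k)\le CTe^{-\eta k/C}$.*

*Proof.* For $0<\beta\le1$, the processes $\exp(\pm\beta\xi(t)-C\beta^2t)$ are supermartingales. Take $\beta$ to be a small multiple of $\eta$. The maximal inequality gives $\mathbb P(K_s^\eta>k)\le2e^{-\eta k/C}$ for each fixed $s$, which bounds $\mathbb E K_0^\eta$. The last claim follows from $K^\eta_s\le2K^\eta_{\lfloor s\rfloor}+2\eta$ and a union bound.

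Let $s_m=(T-m\eta^{-2})^+$ for $m\ge1$. If $(m-1)\eta^{-2}\le T-s\le m\eta^{-2}$, then
$$|\xi(T)-\xi(s)|-\eta(T-s)\le\frac1\eta+2\Big(K^{\eta/4}_{s_m}-\frac m{4\eta}\Big)^+ .$$
The expectations of the positive parts sum over $m$ to at most $C/\eta$. ∎

### C.2 Proof of Lemma 1

For $x,x'\in\mathcal P$, regard $x-x'$ as a flow. Direct its positive entries from types to servers and its negative entries the other way. The flow decomposition theorem [16, Theorem 3.5] writes any flow as a positive combination of directed cycles and of directed paths from nodes with net outflow to nodes with net inflow. Thus $x-x'=\sum_k\beta_k\sigma_k$, where $\beta_k>0$ and each $\sigma_k$ is alternating and is a feasible direction at $x'$.

It follows that $x'$ is optimal exactly when $\theta\cdot\sigma<0$ for all alternating feasible directions $\sigma$ at $x'$. This condition depends only on the cell. For an optimal $x'$,
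$$\theta\cdot(x'-x)\ge\Delta(\theta)\sum_k\beta_k\ge\frac{\Delta(\theta)}L\|x-x'\|_1,$$
which also proves uniqueness. ∎

### C.3 Proof of Lemma 2

We first describe a construction that is used again below. Let $x(t)\ge0$ be predictable, with $\sum_ix_{ij}(t)\le\mu_j$ and $\sum_jx_{ij}(t)\le\lambda_i+g_i(t)$ for a bounded predictable process $g$. Let server $j$ request type $i$ with probability $x_{ij}(t)/\mu_j$ at each ring. Requests on $(ij)$ then have intensity $x_{ij}(t)$. Define
$$\xi_i(t)=A_i(t)-P_i(t)-\int_0^t\Big(\lambda_i-\sum_jx_{ij}\Big)ds,\qquad U_i(t)=\xi_i(t)-\int_0^tg_i\,ds .$$
Each $\xi_i$ is a martingale as in Lemma C.1, and $U_i\le A_i-P_i$. By (2),
$$\Big\|\mathbb E D(T)-\mathbb E\int_0^Tx\,dt\Big\|_1\le J+\sum_i\mathbb E\sup_{t\le T}(-U_i(t)),\qquad \mathbb E\int_0^Tg\,dt=-\mathbb E U(T). \tag{C.1}$$

With $x(t)=x^*$ and $g=0$, Doob's inequality gives the bound $C\sqrt T$.

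Now let $\gamma>0$. By total unimodularity, the inverse of the optimal basis has entries in $\{-1,0,1\}$. For $\|g\|_1\le\gamma$, the same basis therefore gives a feasible solution $x(g)$ for the arrival rates $\lambda+g$. This solution is affine in $g$, with bounded coefficients.

Let $\eta=\gamma/I$, $\ell(t)=\frac\eta2\min\{t,T-t\}$ and $\operatorname{cl}(u)=\max\{-1,\min\{u,1\}\}$. Use $x(t)=x(g(t))$ with
$$g_i(t)=\eta\operatorname{cl}\big(U_i(t-)-\ell(t)\big).$$
This is well defined, because between jumps $U$ solves a differential equation with Lipschitz right side.

Outside $[-1,1]$, the process $U_i-\ell$ has drift at least $\eta/2$ towards 0. Considering its last exit from this interval gives
$$|U_i(t)-\ell(t)|\le2+\sup_{s\le t}\{|\xi_i(t)-\xi_i(s)|-\tfrac\eta2(t-s)\}.$$
In the notation of Lemma C.1 for $\xi_i$, the supremum is at most $2K_0^{\eta/4}+\eta t/2$. It is also at most $2K_*^{\eta/4}+\eta(T-t)/2$. Consequently, both $\sup_t(-U_i(t))$ and $|U_i(T)|$ are at most $2+2K_0^{\eta/4}+2K_*^{\eta/4}$, whose mean is at most $C/\gamma$. Since $x(g)$ is affine, (C.1) gives $\|\mathbb E D(T)-Tx^*\|_1\le C/\gamma$. ∎

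### C.4 Proof of Lemma 3

Let
$$V_0=\mathbb E\big[bA_1(T)+(a-b)S_1(T)+d\,(S_2(T)-H(T))\big].$$
It suffices to prove
$$\theta\cdot\mathbb E D(T)\le V_0+F(Y)-\mathrm{II}\qquad\text{and}\qquad V(\theta)\ge V_0+F^*-C. \tag{C.2}$$

**First inequality.** We have $Y(t)=\min\{Y(t-)+H(t)-H(t-),\,D_{12}(t)\}$. Hence $Y$ is integer-valued, $Y\le D_{12}$, and $Y\in\mathcal Y$. Here the payoff sequences of the lines are part of the auxiliary randomness.

For every $s\le T$, counting arrivals up to $s$ and rings after $s$ gives
$$D_{11}(T)\le S_1(T)+W_1(s)-Y(s)-D_{13}(s),$$
$$D_{22}(T)\le S_2(T)+W_2(s)+D_{12}(s)-D_{12}(T).$$
Since $D_{12}$ is nondecreasing,
$$\min_{s\le T}\{W_2(s)+D_{12}(s)\}=\min_{s\le T}\{D_{12}(s)-H(s)\}=Y(T)-H(T).$$
Minimizing over $s$ thus gives
$$D_{11}(T)\le S_1(T)-\Lambda_T[Y+D_{13}],\qquad D_{22}(T)\le S_2(T)-H(T)-(D_{12}(T)-Y(T)).$$
Also $D_{13}\le A_1-D_{11}-D_{12}$, so
$$\theta\cdot D\le bA_1+(a-b)D_{11}+(c-b)D_{12}+dD_{22}.$$
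Substitute the two bounds, drop the nonpositive term $(c-b-d)(D_{12}(T)-Y(T))$, and take expectations.

**Second inequality.** Let $y\in\mathcal Y$. Replacing $y$ by $\lfloor y\rfloor\in\mathcal Y$ lowers $F$ by at most 1, so we assume that $y$ is integer-valued. Let $Q$ be the number of waiting type-1 customers, and use the following policy.

- Server 1 always requests type 1.
- Server 2 requests type 2 at rings that are not spare, and type 1 at the jumps of $y$.
- Server 3 requests type 1 at a ring $t$ if $Q(t-)\ge1+(T-t)/2$.

Let $Z$ count the requests of server 3, all of which succeed. Then $Q(t)=Q_t[y+Z]$, and $\Lambda_T[y+Z]$ requests fail, each losing at most $a$. By (3),
$$Z(T)=W_1(T)-y(T)+\Lambda_T[y+Z]-Q(T).$$
The expected payoff is therefore at least
$$V_0+\mathbb E\big[(c-b)y(T)-(a-b)\Lambda_T[y+Z]-bQ(T)\big]-3 .$$

Let $K\ge1$ be the smallest number such that, for all $s\le T$, each of the five inputs has an increment over $(s,T]$ within $(T-s)/50+K$ of $T-s$. Lemma C.1 and $\gamma\le1/100$ give $\mathbb E K\le C$. It remains to show that $Q(T)\le CK$ and $\Lambda_T[y+Z]\le\Lambda_T[y]+CK$.

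For the first claim, let $s=\sup\{t\le T:Q(t)<1+(T-t)/2\}$. Then $Q(s)\le2+(T-s)/2$. After $s$ no request fails, and server 3 uses every ring. Hence
$$Q(T)\le2+\big(\tfrac12+\tfrac1{25}-\tfrac{49}{50}\big)(T-s)+3K\le5K.$$

For the second claim, at most $\Lambda_T[y]$ requests fail before the first jump of $Z$. Suppose that one fails later, first at time $t$, and let $s<t$ be the last jump of $Z$ before $t$. Then $Q(s)\ge(T-s)/2$.

Each $W_k$ oscillates on $[s,T]$ by at most $2(T-s)/25+4K$. The oscillation of $W_2$ bounds $H(t)-H(s)$, and hence $y(t)-y(s)$. A failure at $t$ thus requires
$$\tfrac12(T-s)\le\tfrac4{25}(T-s)+8K,$$
so that $T-s\le24K$. There are at most $CK$ rings after $s$, which proves the claim. ∎

### C.5 Proof of Lemma 4

**The stopping test.** Let $e_n=\|\hat\theta_n-\theta\|_1$ and $\Xi_n=\exp(2\alpha ne_n^2)$. Hoeffding's inequality gives $\mathbb P(\Xi_n>u)\le2Lu^{-4}$ for $u\ge1$. In particular, $\mathbb E\Xi_n^2\le C$.

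Subtract from $V$ a supporting affine function at $\theta$. The remainder at $\theta+u$ lies between 0 and $\omega(\theta,\|u\|_1)$. It follows that $\omega(\hat\theta_n,r)\le2\omega(\theta,r+e_n)$. Since $(r+e_n)^2\le2r^2+2e_n^2$,
$$\Psi(\hat\theta_n,2\alpha n)\le2\,\Xi_n\Psi(\theta,\alpha n).$$
For $n>n^*$ we have $\Psi(\theta,\alpha n)\le n^*$. For every $n$, the test in step 2 therefore fails with probability at most $C\min\{1,(n^*/n)^4\}$.

Let $N\le2\sqrt T$ be the final value of $n$, continuing the sampling beyond time $T$ if necessary. Then $\mathbb P(N\ge n)\le C\min\{1,(n^*/n)^4\}$. By the Cauchy–Schwarz inequality,
$$\mathbb E N\le\mathbb E[\Xi_NN]\le C\sum_{n=2^k\le2\sqrt T}n\min\{1,(n^*/n)^2\}\le C\min\{n^*,\sqrt T\}.$$
The optimistic rule is selected with probability at most $C\min\{1,(n^*/\sqrt T)^4\}$.

**The sampling phase.** The durations of the samples are independent of the payoffs, so this phase has mean length at most $C\mathbb E N$. Cutting the selected policy off at time $T$ thus costs at most $C\mathbb E N$.

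**The planning loss.** Suppose that step 2 selects a policy with expected completions $z\in\mathcal Z$. Put $u=\theta-\hat\theta_N$. Then
$$\theta\cdot z=2\hat\theta_N\cdot z-(\hat\theta_N-u)\cdot z\ge2V(\hat\theta_N)-2-V(\hat\theta_N-u).$$
Because the test was passed, $V(\theta)-\theta\cdot z\le\omega(\hat\theta_N,e_N)+2\le\Xi_NN+2$.

**The optimistic rule.** It remains to show that this rule has regret at most $C\sqrt{T\ln T}$. Let $w(0)=1$ and $w(k)=\min\{1,2\sqrt{\ln(kT)/k}\}$. By Hoeffding's inequality, outside an event of probability $C/T^2$, every index based on $k$ payoffs lies in $[\theta_{ij},\theta_{ij}+w(k)]$. In that case
$$T\max_{x\in\mathcal P}\theta\cdot x-\int_0^T\theta\cdot x(t)\,dt\le\sum_{(ij)}\int_0^Tw(D_{ij}(t-))\,x_{ij}(t)\,dt .$$
The mean of the right side is the expected sum of the weights $w$ over all requests.

By (2) and Doob's inequality, the expected number of failed requests is at most $C\sqrt T$. The $k$-th successful request on a line has $D_{ij}(t-)\in\{k-2,k-1\}$, and there are at most $S_j(T)$ such requests. The expected sum is thus at most $C\sqrt{T\ln T}$. Now apply (C.1) with $g=0$, and use $V(\theta)\le T\max_{x\in\mathcal P}\theta\cdot x$. ∎

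### C.6 Proof of Lemma 5

Let $\theta'$ be within $\ell_1$-distance $\delta/2$ of $\mathcal B$. It lies in the same cell, and $\Delta(\theta')\ge\delta/2$. A subgradient $z'$ of $V$ at $\theta'$ maximizes $\theta'\cdot z'$ over $\mathcal Z\subseteq T\mathcal P$. With $z$ from Lemma 2, Lemma 1 gives
$$\frac\delta{2L}\|Tx^*-z'\|_1\le\theta'\cdot(Tx^*-z')\le\theta'\cdot(Tx^*-z)\le C\Gamma .$$
Any two such subgradients thus differ by at most $C\Gamma/\delta$. This proves the first bound.

The second difference in the definition of $\omega$ is convex and even in $u$. Its maximum is therefore attained at $r$ times a coordinate vector. A line parallel to a coordinate axis meets $\mathcal B$ in an interval $[s_0,s_1]$, if at all. For the restriction $v$ of $V$ to this line, convexity gives
$$\int_{s_0}^{s_1}\big(v(s+r)+v(s-r)-2v(s)\big)ds\le r^2\big(v'(s_1+r)-v'(s_0-r)\big)\le\frac{C\Gamma r^2}\delta,$$
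where $v'$ is the right derivative. Integrate over the other coordinates and sum over the $L$ directions. ∎

### C.7 Proof of Lemma 6

In this proof, constants may depend on the exact rates. If there is no balanced pool, then $\gamma>0$ and Lemma 5 applies.

Otherwise, let the pool have types $\mathcal I_0$ and servers $\mathcal J_0$. Let $\chi\in\mathbb R^{I+J}$ equal 1 on $\mathcal I_0$, $-1$ on $\mathcal J_0$ and 0 elsewhere. In the standard form of the LP, the columns of the $I+J-1$ positive variables span $\chi^\perp$.

**The perturbed LP.** Let $x(g)$ be the optimal solution for the arrival rates $\lambda+g$, and put $g_0=\sum_{i\in\mathcal I_0}g_i$. By Lemma 1, $x(g)$ is the same throughout the cell. It is unique, and hence continuous and piecewise affine in $g$. Choose $\eta\in(0,1]$ such that, for $\|g\|_\infty\le I\eta$, the rates and all positive variables of $x^*$ remain positive. Since $x(g)$ is a vertex, at most one other variable is positive.

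Call a variable *outgoing* if it is the slack of a pool type or a line from a pool type to an outside server. Call it *incoming* if it is the slack of a pool server or a line from an outside type to a pool server. Multiplying the constraints by $\chi$ shows that the outgoing variables minus the incoming variables sum to $g_0$. At most one of them is positive. Hence the outgoing variables sum to $g_0^+$ and the incoming variables sum to $g_0^-$.

The dual LP minimizes $y\cdot(\lambda,\mu)$ over $y\ge0$ with $y_i+y_j\ge\theta_{ij}$. By complementary slackness, its optimal set is a segment $\{y+s\chi:0\le s\le\kappa\}$. Its coordinates are at most $\|\theta\|_\infty$. An optimal dual solution for $\lambda+g$ is complementary to $x^*$, so it lies in this segment. Therefore
$$\theta\cdot x(g)=\theta\cdot x^*+\sum_iy_ig_i-\kappa g_0^- . \tag{C.3}$$
Adding (C.3) for $g$ and $-g$, with $g_0\ne0$, shows that $\kappa=\kappa(\theta)$ is linear on the cell.

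**An upper bound on $V$.** Let $W=\sum_{\mathcal I_0}A_i-\sum_{\mathcal J_0}S_j$ and $m_T=\mathbb E\max_{s\le T}(-W(s))$. Fix a sample path and a time $s$. Price each arrival and ring up to $s$ according to $y+\kappa\chi$, and each later one according to $y$.

A completion on $(ij)$ uses one arrival and one later ring. Their prices sum to at least $\theta_{ij}$, because both price vectors are dual feasible and $\chi$ is nonnegative on types. Hence
$$\theta\cdot D(T)\le y\cdot(A(T),S(T))+\kappa W(s).$$
Minimizing over $s$ and taking expectations gives, throughout the cell,
$$V(\theta)\le T\theta\cdot x^*-\kappa(\theta)\,m_T. \tag{C.4}$$
The right side is linear in $\theta$. The lemma therefore follows if (C.4) is tight up to $C\ln T$ for $\theta\in\mathcal B$.

**A matching policy.** Use the construction of Appendix C.3 with $x(t)=x(g(t))$. Put $U_0=\sum_{\mathcal I_0}U_i$ and $\xi_0=\sum_{\mathcal I_0}\xi_i$. By Lemma C.1, there is a number $K\le C\ln T$ such that, for any such control, the event
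$$\mathcal E=\big\{|\xi_i(t)-\xi_i(s)|\le\tfrac\eta4(t-s)+K\ \text{ for all }s\le t\le T,\ i=0,1,\dots,I\big\}$$
has probability at least $1-T^{-2}$.

Fix $i_0\in\mathcal I_0$ and let $\ell(t)=\eta(T-t)/2+K+2$. With $U$ evaluated at $t-$, choose
$$g_i=\eta\operatorname{cl}(U_i)\quad\text{for types }i\ne i_0,\qquad g_0=\eta\operatorname{cl}\big((U_0-\ell)^+-U_0^-\big).$$
These equations determine $g_{i_0}$, and $\|g\|_\infty\le I\eta$.

On $\mathcal E$, the last-exit argument of Appendix C.3 gives $|U_i|\le K+2$ for types $i\ne i_0$, and $-K-2\le U_0\le\ell+K+2$. Thus $\sup_t(-U_i(t))$ and $|U_i(T)|$ are at most $C\ln T$ for every type.

Let $\Lambda$ count the rings of pool servers at which no pool type is requested. Let $Z$ be the number of requests for pool types by outside servers, plus the time integral of the slacks of pool types in $x(g(t))$. The definitions give
$$U_0=W+\Lambda-Z .$$
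The process $\Lambda$ has intensity $g_0^-$, so it jumps only when $U_0(t-)<0$. The process $Z$ increases only when $U_0(t-)>\ell(t)$.

On $\mathcal E$, the process $U_0$ stays positive once it has reached $\ell$. Indeed, suppose that $U_0(t)<\ell(t)$ at a later time $t$, and let $s=\sup\{u\le t:U_0(u)\ge\ell(u)\}$. Then $g_0\le0$ on $(s,t]$, so
$$U_0(t)\ge\ell(s)-1-\tfrac\eta4(t-s)-K\ge1.$$
Hence $Z=0$ at every jump of $\Lambda$, and $\Lambda(T)\le1+\max_{s\le T}(-W(s))$ on $\mathcal E$.

All the quantities above have second moments at most $CT^2$, so $\mathcal E^c$ adds at most $C$ to their means. Combining (C.1) and (C.3), we obtain
$$V(\theta)\ge T\theta\cdot x^*-\sum_iy_i\,\mathbb E U_i(T)-\kappa\,\mathbb E\Lambda(T)-C\ln T\ge T\theta\cdot x^*-\kappa m_T-C\ln T .$$
This completes the proof. ∎
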